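# A Short Proof of the Minimax Bias Property for OLS Variance Estimates under Heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed and Zaman (2014) asked which multiple of the Eicker-White variance estimate has the smallest worst case bias when the error variances are bounded. They found the answer for a special three-valued regressor and conjectured that the same formula, involving only sample size and kurtosis, holds for every regressor. We prove the full statement by a reflection of the variances. The only expectation that has to be evaluated is the familiar one under homoskedasticity. The argument applies equally to multiple regression.

**Key Words:** Eicker-White, Heteroskedasticity, Minimax Bias, Kurtosis.

## 1. Introduction

The standard errors of Eicker (1963) and White (1980) remain consistent when error variances differ across observations, but in small samples their bias can be serious (Chesher and Jewitt (1987)). The usual remedies inflate the squared residuals, as in Horn et al. (1975), Hinkley (1977) and MacKinnon and White (1985). Ahmed and Zaman (2014) proposed choosing a common inflation factor to minimize the worst case bias. They expressed the bias through a quartic polynomial in the regressor, determined its signs, computed the largest positive and negative biases, and equated the two. In finite samples they completed this calculation for a symmetric regressor with three values. The general statement, their Theorem 3, was left as a conjecture supported by simulations, and we know of no later proof.

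This paper proves that statement without the polynomial and without finding the least favorable variances. Replacing each variance $\sigma_t^2$ by $U-\sigma_t^2$, where $U$ is the upper bound, reverses the bias of the estimate that is unbiased under homoskedasticity. That estimate therefore attains its worst bias in both directions, and no change of scale can improve both. Sections 2 to 4 contain the whole proof. The later sections give an extension and recover the explicit formulae of Ahmed and Zaman.

The ingredients have precedents. Balancing the two extreme biases is the idea of Ahmed and Zaman. Unbiasedness under homoskedasticity is the principle behind the correction of Horn et al. (1975), and Young (2016) rescales robust variance estimates to achieve it. Linearity of the bias in the variances is well known; see, for example, Dobriban and Su (2018, Proposition 2.4). Symmetric pairs of least favorable cases go back at least to Huber's (1964) treatment of the median. What we add is the observation that reflection links homoskedastic unbiasedness to the minimax property.

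## 2. The Framework

Let $y_t=\beta_1+\beta_2x_t+\varepsilon_t$ for $t=1,\dots,T$, where $T\ge3$ and the regressor is fixed and not constant. (For $T=2$ all residuals vanish, and the value $a^*$ below is undefined.) The errors are uncorrelated, with mean zero and variances $v=(\sigma_1^2,\dots,\sigma_T^2)$. Normality is not needed.

Center the regressor, and put $s^2=\frac1T\sum x_t^2$ and $z_t=x_t/s$. With $K$ denoting its kurtosis,

$$\sum z_t=0,\qquad \sum z_t^2=T,\qquad \sum z_t^4=TK.$$

The vectors $(1,\dots,1)$ and $z$ are orthogonal, each with squared length $T$. Hence the hat matrix $H$, which projects onto their span, has entries $h_{tj}=(1+z_tz_j)/T$. The OLS residuals are $e=(I-H)\varepsilon$, and the slope estimate is $\hat\beta_2=\sum z_ty_t/(Ts)$. Its variance, and the estimates of it that we compare, are

[1] $$\Omega_{22}=\frac1{T^2s^2}\sum_t z_t^2\sigma_t^2,\qquad \hat\Omega_{22}(a)=\frac{1+a/T}{T^2s^2}\sum_t z_t^2e_t^2 .$$

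Eicker-White is the case $a=0$, and $a=2$ gives Hinkley's correction to first order. Given a bound $U>0$ on the variances, define the bias and the maximum bias by

[2] $$B(a,v)=E\hat\Omega_{22}(a)-\Omega_{22},\qquad MB(a)=\max_{v\in[0,U]^T}|B(a,v)|.$$

Thus $MB(a)$ is the larger in size of the extreme positive and negative biases. This is the criterion Ahmed and Zaman use in their Sections 4.1, 5 and 7, although the absolute value is omitted in the statement of their conjecture. Their proposed minimizer is

[3] $$a^*=\frac{K+1}{1-(K+1)/T},\qquad\text{that is,}\qquad 1+\frac{a^*}{T}=\frac{T}{T-K-1}.$$

## 3. Three Properties of the Bias

Write $u=(U,\dots,U)$ for the homoskedastic configuration at the upper bound.

**Lemma 1:**

(i) $B(a,v)$ is linear in $v$.

(ii) $B(a,v)$ is nondecreasing in $a$.

(iii) $T-K-1>0$, so that $a^*$ is well defined, and $B(a^*,u)=0$.

**Proof:** (i) Each residual is a fixed linear combination of uncorrelated errors with mean zero, so $Ee_t^2$ is linear in $v$. So is $\Omega_{22}$.

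(ii) In every sample, $\hat\Omega_{22}(a)$ is nondecreasing in $a$.

(iii) At $v=u$ the residuals have covariance matrix $U(I-H)$. Therefore

[4] $$\sum_t z_t^2\,Ee_t^2=U\sum_t z_t^2\Big(1-\frac{1+z_t^2}{T}\Big)=U(T-K-1).$$

All terms of this sum are nonnegative. At least two of the $z_t$ are nonzero, because they sum to zero. So some $t$ has $0<z_t^2\le T/2<T-1$, and its term is positive. This shows that $T-K-1>0$. Multiplying [4] by $1+a^*/T$ gives $UT=\sum z_t^2\sigma_t^2$, so $B(a^*,u)=0$ by [1]. ∎

## 4. The Minimax Bias Estimator

We can now prove the conjectured Theorem 3 of Ahmed and Zaman.

**Theorem 1:** For every sequence of regressors and every real $a$, we have $MB(a^*)\le MB(a)$.

**Proof:** The reflection $v\mapsto u-v$ maps $[0,U]^T$ onto itself. By (i) and (iii),

[5] $$B(a^*,u-v)=-B(a^*,v).$$

Let $m=MB(a^*)$, and choose $v$ with $|B(a^*,v)|=m$. Reflecting if necessary, we may suppose that $B(a^*,v)=m$. Then (ii) gives

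[6] $$\begin{aligned}B(a,v)&\ge B(a^*,v)=m &&\text{if } a\ge a^*,\\ B(a,u-v)&\le B(a^*,u-v)=-m &&\text{if } a\le a^*.\end{aligned}$$

In both cases $MB(a)\ge m$. ∎

For $T=100$, formula [3] gives $a^*=4/0.96\approx4.167$ when $K=3$ and $a^*=5/0.95\approx5.263$ when $K=4$, whatever the skewness. These are the values found by simulation in Table 1 of Ahmed and Zaman.

### 4.1. A Remark on Uniqueness

If every leverage $h_{tt}$ is below one, then $a^*$ is the only minimizer. To see this, note that the slope of $B$ in $a$ is $E\hat\Omega_{22}(0)/T$, and that $Ee_t^2\ge(1-h_{tt})^2\sigma_t^2$. At a configuration with zero slope, every $z_t^2\sigma_t^2$ therefore vanishes, and so does the bias. If $m>0$, both configurations in [6] have nonzero bias at $a^*$. They thus have positive slope, and the inequalities are strict for $a\ne a^*$. If $m=0$, equation [4] gives $MB(a)\ge|B(a,u)|>0$ for $a\ne a^*$.

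Since $a^*>K+1\ge2$, the improvement over $a=0$ and $a=2$ is then strict.

## 5. Generalization to Multiple Regressors

The restriction to one regressor was used only to evaluate [4]. Now let $y=X\beta+\varepsilon$, where $X$ is any fixed matrix of full column rank, with hat matrix $H$. A linear combination of the OLS coefficients has the form $\ell'\hat\beta=\sum w_ty_t$, where $w=X(X'X)^{-1}\ell$. Its variance is $\sum w_t^2\sigma_t^2$.

**Theorem 2:** Fix weights $g_t\ge0$ with $\sum g_t(1-h_{tt})>0$, and bounds $0\le L\le U$. Among the estimates $c\sum g_te_t^2$ of this variance, with $c$ real, the maximum absolute bias over $v\in[L,U]^T$ is minimized by

[7] $$c^*=\frac{\sum_t w_t^2}{\sum_t g_t(1-h_{tt})}.$$

**Proof:** The bias is linear in $v$ and nondecreasing in $c$. If all variances equal $\sigma^2$, then $Ee_t^2=\sigma^2(1-h_{tt})$, so the bias at $c^*$ vanishes. The proof of Theorem 1 now applies with $u=(L+U,\dots,L+U)$, since $v\mapsto u-v$ maps $[L,U]^T$ onto itself. ∎

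The choice $g_t=w_t^2$ gives the minimax multiple of Eicker-White. When all leverages are below one, the choice $g_t=w_t^2/(1-h_{tt})$ gives $c^*=1$. Thus the estimate of Horn et al. (1975), known as HC2, is already minimax among its own multiples.

## 6. Evaluation of the Maximum Bias

The value of the maximum bias was not needed above, but it is useful for comparing estimates. We return to one regressor and rederive Theorems 1 and 2 of Ahmed and Zaman. Let $S=\frac1T\sum z_t^3$ be the skewness.

Since $e=(I-H)\varepsilon$, the coefficient of $\sigma_j^2$ in $\sum_tz_t^2Ee_t^2$ is

$$z_j^2(1-2h_{jj})+\sum_tz_t^2h_{tj}^2=z_j^2-\frac{2z_j^2(1+z_j^2)}{T}+\frac{1+2Sz_j+Kz_j^2}{T}.$$

Substitution in [1] gives their bias formula:

[8] $$B(a,v)=\frac1{T^3s^2}\sum_jp_a(z_j)\sigma_j^2,\qquad p_a(z)=az^2+\Big(1+\frac aT\Big)\big(1+2Sz+(K-2)z^2-2z^4\big).$$

The bias is largest when $\sigma_j^2=U$ wherever $p_a(z_j)>0$ and $\sigma_j^2=0$ elsewhere. It is smallest at the reflected configuration. At $a^*$ these two extremes have equal size by [5], so each has size half their difference. Using $a^*=(K+1)(1+a^*/T)$, we obtain the minimax value for any regressor:

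[9] $$MB(a^*)=\frac{U}{2T^2s^2(T-K-1)}\sum_j\big|1+2Sz_j+(2K-1)z_j^2-2z_j^4\big|.$$

In the case solved by Ahmed and Zaman, $K>1$, each of the values $\pm\sqrt K$ is taken by $T/(2K)$ of the $z_j$, and the remaining $z_j$ are zero. Here [9] reduces to

$$MB(a^*)=\frac{U(1-1/K)}{Ts^2(T-K-1)}.$$

As $T\to\infty$ with $K$ fixed, the normalized maximum bias $T^2s^2MB/U$ of the minimax estimate tends to $1-1/K$. By [8], the corresponding limits are $K+2-1/K$ for $a=0$ and $K-1/K$ for $a=2$. These are the three constants in their comparison of the estimates.

## 7. Conclusions

The multiple of the Eicker-White estimate that is unbiased under homoskedasticity also minimizes the maximum bias under bounded heteroskedasticity. This explains the invariance that Ahmed and Zaman observed. The minimax scale is fixed by the homoskedastic expectation [4], which involves the regressor only through its kurtosis. Other features of the regressor affect the value [9] of the maximum bias, but not $a^*$.

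As in the original conjecture, optimality is within a family of multiples of one estimate. Outside such families, exactly unbiased estimates exist for many designs, although they can take negative values (Hartley et al. (1969); Dobriban and Su (2018)). Our results concern bias alone and make no claim about the coverage of confidence intervals.
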